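# Pollution Aware Max Flow Routing under Any Number of Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing plan for a city should use the full capacity of the roads, keep trips short, and respect a pollution limit in each of many areas. This asks for an integer max flow that satisfies many linear budgets. Known algorithms take time exponential in the number of budgets, lose a polylogarithmic factor, or give up exact feasibility of the flow. We give a deterministic quasi-polynomial additive approximation scheme for any number of budgets in any network. If some integer max flow of total length $L$ meets the budgets, we find an integer max flow that exceeds none of them by more than $\varepsilon L$. Under the Exponential Time Hypothesis, this cannot be done in polynomial time. The scheme yields traffic policies with near-optimal long-term exposure in every area, and an approximation guarantee for $k$-optimal sets of max flows.

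## 1 Introduction

Vehicle emissions fall mostly on the people who live along busy roads, so a routing plan has to be judged area by area. Kamishetty, Vadlamannati and Paruchuri (2020) model the plan for one day as an integer max flow. They spread pollution by rotating through a *$k$-optimal* set of flows, in which any two share at most $k$ edges. Suriyanarayanan, Paruchuri and Varma (2023) scale this idea to whole cities. They start from one max flow and repeatedly reroute it around faces of the planar road map. Their evidence of lower pollution comes from simulation. This leaves a basic question: **if some max flow has short trips and is acceptable in every area, can such a flow be found?**

Let $w(e)\ge0$ be the length of road $e$. The exposure of area $i$ under a flow $x$ is a linear function $a_i\cdot x$, scaled so that $|a_i(e)|\le w(e)$. We call $a_i$ a *row*. Total length is a row, and so is the overlap with the plan of an earlier day, after scaling.

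The natural linear program does not answer the question. Suppose one vehicle must take one of two roads of length $L$, lying in different areas. A fractional flow gives each area exposure $L/2$, but every integer flow gives one area exposure $L$. Our main result nevertheless approximates every vector of exposures that an integer flow can achieve.

**Theorem 1.** *Consider a directed network with integer capacities written in unary, rational lengths $w\ge 0$, and rational rows $a_1,\dots,a_r$ with $|a_i(e)|\le w(e)$. Let $L>0$ and $0<\varepsilon<1$, and let $N$ be the input size. A deterministic algorithm running in time $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$ outputs a list of integer max flows with the following property. For every integer max flow $x$ with $w\cdot x\le L$, some $y$ in the list satisfies*
$$|a_i\cdot y-a_i\cdot x|\le\varepsilon L\qquad\text{for all } i.$$

Capacities count lanes, so unary encoding is natural. The network need not be planar, and the proof allows arbitrary prescribed supplies and demands.

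Flows are vectors of edge loads and may contain cycles. When the rows are nonnegative, cancelling cycles only lowers exposures. Upper bounds on exposure therefore carry over to two-way roads and to systems of simple paths.

**Our Contributions.**

1. We prove Theorem 1. The proof shows that, from one of quasi-polynomially many starting flows, a fractional combination of *short* reroutes nearly meets the budgets, and that any such combination can be rounded (see Section 3).
2. We construct policies that respect daily budgets up to $\varepsilon L$ and long-term limits up to a factor $1+\varepsilon$ in every area, however small (see Section 4.1).
3. We give a bicriteria approximation for $k$-optimal policies. With unit capacities, if one with $R$ days exists, we find a $(k+\alpha L)$-optimal one with $\Omega(R^{\alpha-\varepsilon})$ days (see Section 4.2).
4. We show that the budget problem needs quasi-polynomial time under the Exponential Time Hypothesis, and that keeping all $R$ days is NP-hard (see Section 4.3).

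## 2 Related Works

**Sampling flows.** The chain of Suriyanarayanan et al. extends the path sampler of Montanari and Penna (2015). Chen and Liu (2026) give an FPRAS for integer flows with log-concave edge weights. Sampling does not settle our question, because the flows that meet the budgets can have exponentially small probability.

**A fixed number of budgets.** Papadimitriou and Yannakakis (2000) compute approximate Pareto sets for paths and, with randomization, for matchings. Grandoni et al. (2014) give further schemes for budgeted problems. These running times are exponential in the number of budgets.

**Rounding with many budgets.** Arora, Frieze and Kaplan (2002) round a fractional perfect matching while nearly preserving many linear functions. Chekuri, Vondrák and Zenklusen (2011) obtain Chernoff bounds for matchings and matroid intersection. Both cut long alternating structures into pieces, an idea we also use. The resulting matching is not perfect, which for flows means that conservation fails.

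**Exact feasibility with many budgets.** The closest work is by Bamas, Li and Rohwedder (2025), who extend a result of Li, Xu and Zhang (2024) on paths. In randomized quasi-polynomial time, they find a bipartite perfect matching that violates nonnegative budgets by a polylogarithmic factor. For matchings with $n$ edges and coefficients in $[-1,1]$, Theorem 1 gives a perfect matching with additive error $\varepsilon n$. This is a factor $1+\varepsilon$ for budgets of at least $n/\mathrm{polylog}\,n$, and it also covers lower bounds and equalities. Their guarantee remains better for much smaller budgets. To our knowledge, no additive scheme with unboundedly many budgets was known for perfect matchings or flows.

**Diverse solutions.** Hanaka et al. (2023) approximate the sum of pairwise distances between solutions. Kumabe (2024) gives fixed-parameter algorithms for the minimum distance. Bachtler, Bergner and Krumke (2022) study paths that pairwise share at most one arc, a special case of $k$-optimality.

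**Borrowed techniques.** We use region growing (Leighton and Rao 1999; Seymour 1995), an exponential potential (Plotkin, Shmoys and Tardos 1995), and enumeration of small samples (Althöfer 1994; Lipton, Markakis and Mehta 2003). Section 4.2 uses kernel herding (Chen, Welling and Smola 2010). The running time lower bound follows the birthday repetition idea of Aaronson, Impagliazzo and Moshkovitz (2014).

## 3 Finding Integer Max Flows using Short Cycles

We first treat a normalised instance. The graph has $m$ edges of unit capacity and no isolated vertices. Let $F$ be the set of $0/1$ flows with a prescribed net outflow at each vertex. We identify $0/1$ vectors with sets and write $|\cdot|$ for the $\ell_1$ norm.

The rows $a_1,\dots,a_r$ have entries in $[-1,1]$ and budgets $b_1,\dots,b_r$. The first row is the all-ones vector, and $b_1=L$. Fix $\varepsilon\le 1/10$ and put
$$K=4\big\lceil 25\,\varepsilon^{-2}\ln(m+r+1)\big\rceil,\qquad \ell=\frac{L}{K^{17}},\qquad \sigma=\frac{L}{K^{35}},\qquad \rho=\frac{L}{K^{36}}.$$
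Note that $\varepsilon K\ge 1000$. We assume that $L$ is a positive multiple of $K^{36}$.

**Proposition 2.** *If some $x\in F$ satisfies $a_i\cdot x\le b_i$ for all $i$, then Algorithm 1 finds $x'\in F$ with $a_i\cdot x'\le b_i+14\varepsilon L$ for all $i$. Its running time is $\exp(K^{O(1)})$ times a polynomial in the input size.*

### 3.1 A Linear Program for Short Reroutes

**Definition (State).** A *state* is a pair $(\mathcal P,X)$. Here $\mathcal P$ partitions the vertices into *districts*, and $X$ is a set of edges joining different districts. Let $F(\mathcal P,X)$ consist of the flows in $F$ whose edges between different districts are exactly $X$.

Given a state, let $y$ be a flow in $F(\mathcal P,X)$ with the fewest edges. It can be found by a min-cost flow computation.

The residual graph $H$ has one arc for each edge inside a district. Edges outside $y$ give *forward* arcs. Edges of $y$ are reversed and give *backward* arcs. For a vector $p$ on the arcs, let $\bar p$ be the corresponding vector on the edges, with the sign changed on backward arcs. The flows in $F(\mathcal P,X)$ are exactly the vectors $y+\bar z$, where $z$ is a $0/1$ circulation of $H$.

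By minimality of $y$, no cycle of $H$ has more backward than forward arcs. Closed walks decompose into cycles, so
$$\text{at least half of the arcs of every closed walk in }H\text{ are forward.}\tag{1}$$

Call a closed walk *short* if it has at most $\ell$ arcs, and *long* otherwise. Consider the program
$$\min\ \theta\quad\text{subject to}\quad p=\sum_{C\text{ short cycle}}\alpha_C\mathbf 1_C,\quad \alpha\ge0,\quad p\le \mathbf 1,\quad a_i\cdot(y+\bar p)\le b_i+\theta\ \ \forall i.\tag{LP}$$

A dual solution consists of a probability vector $\mu$ on the rows and prices $\lambda\ge0$ on the arcs. Let $g$ be $\sum_i\mu_ia_i$, with the sign changed on backward arcs, and put $c=g+\lambda$. At the optimum,
$$c(W)\ge0\ \text{ for every short closed walk }W,\qquad \theta=\sum_i\mu_i(a_i\cdot y-b_i)-|\lambda|.\tag{2}$$

Dynamic programming finds a short closed walk of negative cost whenever one exists. The ellipsoid method therefore gives, in polynomial time, an optimal dual solution and an optimal primal solution of polynomial support (Grötschel, Lovász and Schrijver 1988).

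Solutions of (LP) can always be rounded, as we prove in Section 3.3.

**Lemma 3 (Rounding).** *Let $H$ be a digraph with at most $m$ arcs, and let $a_1,\dots,a_r$ be vectors on its arcs with entries in $[-1,1]$. Let $p\le\mathbf 1$ be a given nonnegative combination of short cycles with $|p|\le3L$. In deterministic time polynomial in the input size and $1/\varepsilon$, one can find a $0/1$ circulation $z$ with $a_i\cdot z\le a_i\cdot p+7\varepsilon L$ for all $i$.*

When $\theta$ is large, the algorithm uses the dual prices to divide the districts further.

> **Algorithm 1: Search$(\mathcal P,X,\text{depth})$.** The first call has a single district, $X=\emptyset$ and depth $0$.
>
> 1. Compute $y$. If it does not exist, or if $|y|>L$, return.
> 2. Solve (LP) and its dual.
> 3. If $\theta\le7\varepsilon L$, round $p$ to $z$ by Lemma 3, output $y+\bar z$, and return.
> 4. If $\text{depth}\ge 1/\varepsilon$, return.
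> 5. Give each arc $e$ of $H$ the *toll* $1+\lambda_e$, and let $d$ be the resulting directed distance.
> 6. For every set $T$ of at most $6K^{36}$ vertices, every radius $\rho'\in[\rho,2\rho]$, and every set $J$ of at most $48K^{72}$ edges:
>    - Let $\mathcal P'$ be the common refinement of $\mathcal P$ by the balls $B_\tau=\{v:d(\tau,v)\le\rho'\}$, for $\tau\in T$.
>    - Let $X'$ be the edges of $y\,\triangle\,J$ that join different districts of $\mathcal P'$.
>    - Call Search$(\mathcal P',X',\text{depth}+1)$.

Only polynomially many radii give different balls, and Step 6 tries only these.

### 3.2 Progress of the Search

Fix a flow $x$ that meets the budgets. In particular, $|x|\le L$.

**Definition (Heavy district).** A district is *heavy* if more than $\ell/2$ edges of $x$ have both ends in it. Let $\Psi(\mathcal P)$ be the number of edges of $x$ that lie inside heavy districts.

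A partition has at most $h=2L/\ell=2K^{17}$ heavy districts. Refining a partition never adds an edge to those counted by $\Psi$.

**Lemma 4 (Progress).** *Suppose that $x\in F(\mathcal P,X)$ and $\theta>7\varepsilon L$. Then some choice in Step 6 satisfies $x\in F(\mathcal P',X')$ and $\Psi(\mathcal P')<\Psi(\mathcal P)-\varepsilon L$.*

*Proof.* Let $f$ be the $0/1$ circulation of $H$ with $x=y+\bar f$. Since $|y|\le|x|$, we have $|f|\le2L$. Since $x$ meets the budgets, (2) gives
$$g(f)+|\lambda|\le-\theta<-7\varepsilon L.$$
The entries of $g$ lie in $[-1,1]$. Hence $|\lambda|\le2L$, and the total toll of $f$ is at most $4L$. Also, the cost $c$ of an arc is at least $-1$ and at most its toll.

Decompose $f$ into arc-disjoint simple cycles. We have $c(f)<-7\varepsilon L$, and short cycles have nonnegative cost. Therefore
$$\text{the long cycles of }f\text{ have total cost less than }-7\varepsilon L.\tag{3}$$

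*Choosing the refinement.* Walk once around each long cycle. Declare its first vertex a *centre*, and declare a new centre whenever the toll accumulated since the last one exceeds $\rho$. The set $T$ of centres has size at most $4L/\rho+2L/\ell\le6K^{36}$. Every vertex $v$ of a long cycle is reached along that cycle from a centre $\tau(v)$ with toll at most $\rho$.

Choose $\rho'$ uniformly from $[\rho,2\rho]$. An arc $e$ leaves a given ball with probability at most $(1+\lambda_e)/\rho$. Since $f$ is a circulation, it enters each ball as often as it leaves. So for some $\rho'$, at most
$$2\,|T|\cdot 4L/\rho\le48K^{72}$$
arcs of $f$ join different districts of $\mathcal P'$. Let $J$ be the corresponding set of edges. Then $x\in F(\mathcal P',X')$.

Call a forward arc of a long cycle *anchored* if it lies inside a heavy district of $\mathcal P'$, and *released* otherwise. Each long cycle lies in one district of $\mathcal P$. By (1), it has more than $\ell/2$ forward arcs, and these are edges of $x$. That district is therefore heavy. Thus every released arc is counted by $\Psi(\mathcal P)$ and not by $\Psi(\mathcal P')$. It remains to show that more than $\varepsilon L$ arcs are released.

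*Cutting the long cycles.* Leave a long cycle intact if it has fewer than $\sigma$ anchored arcs. On every other long cycle, divide the anchored arcs, in cyclic order, into consecutive groups of size between $\sigma$ and $2\sigma$. Cut the cycle at the tail of the first arc of each group.

This gives at most $L/\sigma$ *stretches* in total. Each has between $\sigma$ and $2\sigma$ anchored arcs, and each starts and ends in a heavy district of $\mathcal P'$.

*Reconnecting the stretches.* Form a directed multigraph whose vertices are the heavy districts of $\mathcal P'$ and whose arcs are the stretches. In-degrees equal out-degrees, so it decomposes into simple cycles, each with at most $h$ stretches.

Within such a cycle, suppose one stretch ends at $v$ and the next starts at $v'$. These vertices lie in the same district of $\mathcal P'$. Since $v\in B_{\tau(v)}$, we also have $v'\in B_{\tau(v)}$.

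The centre $\tau(v)$ is at most $\rho<\sigma$ arcs before $v$, so it lies on the first stretch. Remove the part of that stretch after $\tau(v)$. In its place, insert a path from $\tau(v)$ to $v'$ of toll at most $2\rho$. This raises the cost by at most $3\rho$.

Doing so at every junction turns each cycle of stretches into a closed walk in $H$. Let $\mathcal W$ consist of these walks and the intact long cycles. By (3),
$$\sum_{W\in\mathcal W}c(W)<-7\varepsilon L+3\rho\cdot\frac L\sigma\le-4\varepsilon L.\tag{4}$$

*Counting released arcs.* Let $n_W$ be the number of released arcs in the stretches, or the intact cycle, from which $W$ was built. The number of forward arcs of $W$, with multiplicity, is at most
$$2h\sigma+2h\rho+n_W\le \ell/4+n_W.$$
By (1), $|W|\le\ell/2+2n_W$.

If $W$ is short, then $c(W)\ge0$. If $W$ is long, then $|W|<4n_W$, and so $c(W)\ge-4n_W$. Comparing with (4) gives $\sum_Wn_W>\varepsilon L$. ∎

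### 3.3 Rounding a Combination of Short Cycles

Short cycles can overlap heavily, so choosing them independently would violate capacities. We use local search instead. The first step makes the support small.

**Lemma 5.** *Under the hypotheses of Lemma 3, one can find, within the same time bound, a multiset $\mathcal C$ of short cycles such that $q_0=\frac1K\sum_{C\in\mathcal C}\mathbf 1_C$ satisfies*
$$q_0\le(1-1/K)\mathbf 1,\qquad |q_0|\le4L,\qquad a_i\cdot q_0\le a_i\cdot p+4\varepsilon L\quad\forall i.$$

*Proof.* This is routine randomized rounding. See Appendix A. ∎

Put
$$M=4KL,\qquad Z=L/K^4,\qquad D=L/K^6,\qquad \eta=K/L.$$
The support of $q_0$ has at most $M$ arcs, and hence at most $M$ vertices.

The search will delete cycles from $\mathcal C$. Write $q=\frac1K\sum_{C\in\mathcal C}\mathbf 1_C$ for the current multiset, and $U$ for the support of $q$. We keep a $0/1$ circulation $z\subseteq U$. Let $U_z$ be the graph $U$ with the arcs of $z$ reversed.

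Read as a vector on $U_z$, the difference $q-z$ is a circulation with every value in $[1/K,1]$. Consequently,
$$\text{at most }K\text{ times as many arcs of }U_z\text{ enter a vertex set as leave it.}\tag{5}$$

The potential is
$$\Phi(z)=\frac1\eta\ln\sum_i\exp\big(\eta\,a_i\cdot(z-q)\big).$$

> **Algorithm 2: Round.** Start with $z=0$ and repeat the first step that applies. Distances count arcs.
>
> 1. **Split.** If $D<\operatorname{dist}(u,v)<\infty$ in $U_z$ for some $u,v$, consider the balls $S_j=\{v':\operatorname{dist}(u,v')\le j\}$ with $D/4\le j<3D/4$. Take the one with the fewest leaving arcs. Delete from $\mathcal C$ every cycle that crosses its boundary, and reset $z=0$.
> 2. **Stop.** If $a_i\cdot(z-q)\le2\varepsilon L$ for all $i$, return $z$.
> 3. **Improve.** Change $z$ as in Lemma 7.

**Lemma 6.** *There are at most $16K^7$ splits, and $|q_0-q|\le\varepsilon L$ throughout.*

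*Proof.* Maintain a partition of the vertices of the initial support into *blocks*, with each cycle of $\mathcal C$ inside one block. Initially there is one block. A split divides the block of $u$ into $S_j$ and the rest.

Every distance from $0$ to $D$ occurs, so both new blocks have at least $D/4$ vertices. There are therefore at most $4M/D=16K^7$ splits.

The $D/2$ balls have disjoint sets of leaving arcs. So the chosen ball has at most $2M/D=8K^7$ leaving arcs. By (5), it has at most $16K^8$ boundary arcs.

Deleting all cycles through one arc lowers $|q|$ by at most $\ell$. The total loss is at most $256K^{15}\ell=256L/K^2\le\varepsilon L$. ∎

**Lemma 7.** *If neither Split nor Stop applies, one can find in polynomial time a $0/1$ circulation $z'\subseteq U$ with $\Phi(z')\le\Phi(z)-8D$.*

*Proof.* The gradient $\gamma=\nabla\Phi(z)$ is a convex combination of the rows. The entropy of its coefficients is at most $\ln r$, so
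$$\gamma\cdot(z-q)\ge\Phi(z)-\frac{\ln r}{\eta}>2\varepsilon L-\varepsilon L=\varepsilon L.$$

Use $\gamma$ as a cost on $U_z$, changing its sign on reversed arcs. Each arc has cost in $[-1,1]$. The fractional circulation $q-z$ has cost below $-\varepsilon L$. By integrality of min-cost flows, we can find a $0/1$ circulation of $U_z$ with cost below $-\varepsilon L$.

Decompose this circulation into simple cycles. Cut each cycle with at least $Z$ arcs into consecutive pieces of between $Z$ and $2Z$ arcs. Group the other cycles into pieces of between $Z$ and $2Z$ arcs, allowing one smaller piece. There are at most $M/Z+1\le5K^5$ pieces. One of them has cost at most
$$-\frac{\varepsilon L}{5K^5}\le-20D.$$

If this piece is a path, its end can reach its start along its cycle. Since Split does not apply, there is a return path with at most $D$ arcs. Add that path.

In either case, we have a circulation with values at most $2$, cost at most $-19D$, and at most $3Z$ arcs in its support. Halve it and use integrality again within that support. This gives a $0/1$ circulation of $U_z$ with at most $3Z$ arcs and cost at most $-9D$. Apply it to $z$ to obtain $z'$.

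The second derivative of $\Phi$ in a direction $v$ is $\eta$ times a variance of the numbers $a_i\cdot v$. It is therefore at most $\eta|v|^2$, and
$$\Phi(z')-\Phi(z)\le-9D+\frac{\eta(3Z)^2}{2}=-9D+\frac{9D}{2K}\le-8D.\qquad∎$$

*Proof of Lemma 3.* We always have $-M\le\Phi\le M+\varepsilon L$. By Lemma 7, a run of consecutive improvements has length $O(M/D)=O(K^7)$. Together with Lemma 6, this shows that Algorithm 2 stops after polynomially many steps. Its output satisfies
$$a_i\cdot z\le a_i\cdot q+2\varepsilon L\le a_i\cdot q_0+3\varepsilon L\le a_i\cdot p+7\varepsilon L.$$
The slack in Lemma 7 allows the gradient to be computed to polynomially many bits. ∎

### 3.4 Correctness and Complexity Analysis

*Proof of Proposition 2.* Suppose Step 3 of Algorithm 1 applies. The all-ones row gives $|y+\bar p|\le L+7\varepsilon L\le2L$. Thus $p$ has mass at most $2L$ on forward arcs. Its mass on backward arcs is at most $|y|\le L$.

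Lemma 3 therefore applies, with the rows negated on backward arcs. The output lies in $F$ and exceeds each budget by at most $14\varepsilon L$.

To see that there is an output, follow the choices given by Lemma 4. They keep $x$ in $F(\mathcal P,X)$, so Step 1 never returns. Each lowers $\Psi$ by more than $\varepsilon L$, and $0\le\Psi\le L$. Hence Step 3 applies at a depth below $1/\varepsilon$.

Each call has $(2m)^{O(K^{72})}$ children. The search tree has $\exp(K^{O(1)})$ nodes, and the work per node is polynomial. ∎

*Proof of Theorem 1.* Compute the max flow value and prescribe it as the net outflow of the source. Let $C$ be the total capacity, and put $\delta=L/C$.

Replace each edge by parallel edges of unit capacity, and delete those longer than $L$. Subdivide each remaining edge $e$ into $\max(1,\lceil w(e)/\delta\rceil)$ edges. Spread $a_i(e)/\delta$ evenly over them.

The new graph has at most $C^2$ edges, and the new rows have entries in $[-1,1]$. Its $0/1$ flows give integer max flows of the original network. A flow of original length at most $L$ becomes a flow with at most $2C$ edges.

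Add the negation of every row and the all-ones row. Put $\varepsilon'=\varepsilon/64$, and define $K$ using $\varepsilon'$. If $2C<K^{36}$, list all flows with at most $2C$ edges by brute force. Otherwise, choose a multiple $L'$ of $K^{36}$ with $2C\le L'\le4C$.

Let $x\neq0$ have at most $L'$ edges. Sample $K$ of its edges independently and uniformly, and put $\hat x=\frac{|x|}{K}\sum_{j}\mathbf 1_{e_j}$. For each row $a$, Hoeffding's inequality gives
$$\Pr\big[|a\cdot(\hat x-x)|>\varepsilon'L'\big]\le2e^{-\varepsilon'^2K/2}.$$
By a union bound, some $\hat x$ is within $\varepsilon'L'$ of $x$ on every row. For $x=0$, take $\hat x=0$.

Enumerate all possible $\hat x$. For each, run Algorithm 1 with budget $L'$ on the all-ones row and budget $a\cdot\hat x+\varepsilon'L'$ on every other row $a$.

For the right $\hat x$, the flow $x$ meets these budgets. The output is then within $16\varepsilon'L'$ of $x$ on every given row, in both directions. In the original units, this error is at most $64\varepsilon'C\delta=\varepsilon L$. The total time is $\exp(K^{O(1)})\,N^{O(1)}$, and $K=O(\varepsilon^{-2}\log N)$. ∎

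## 4 Traffic Routing using the Approximation Scheme

Fix daily budgets $a_i\cdot x\le b_i$, including the length budget $w\cdot x\le L$. An integer max flow is *admissible* if it meets them all. It is *$\varepsilon$-admissible* if it exceeds each by at most $\varepsilon L$. If an admissible flow exists, the list of Theorem 1 contains an $\varepsilon$-admissible one.

### 4.1 Long-term Exposure

An error of $\varepsilon L$ says little about a very small area on a single day. For long-term exposure, we can guarantee a relative error even on individual roads.

**Theorem 8.** *Let $e_1,\dots,e_n$ be arbitrary nonnegative rational vectors on the roads, given as part of the input. Suppose some distribution over admissible flows has $\mathbb E[e_j\cdot x]\le1$ for every $j$. Within the time bound of Theorem 1, one can compute a distribution over $\varepsilon$-admissible flows with $\mathbb E[e_j\cdot y]\le1+\varepsilon$ for every $j$.*

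*Proof.* For a probability vector $\mu$, put $e_\mu=\sum_j\mu_je_j$. By averaging, some admissible $x$ has $e_\mu\cdot x\le1$.

Apply Theorem 1 with lengths $w+Le_\mu$, length bound $2L$, accuracy $\varepsilon/4$, and the additional row $Le_\mu$. We obtain an $\varepsilon$-admissible $y$ with $e_\mu\cdot y\le1+\varepsilon/2$.

Now run the ellipsoid method on the set of probability vectors $\mu$ satisfying $e_\mu\cdot y\ge1+\varepsilon$ for every $\varepsilon$-admissible $y$. The preceding step always supplies a violated constraint. So the method proves the set empty using polynomially many flows. By the minimax theorem, a mixture of these flows has every exposure at most $1+\varepsilon$. A linear program finds this mixture. ∎

### 4.2 k-Optimal Policies

Let $u$ be the largest capacity. Define the *overlap* of two flows by
$$\langle x,x'\rangle=\sum_e w(e)\,x_e\,x'_e.$$
For unit capacities and lengths, this is the number of common edges. A *policy* is a sequence of flows, one per day. It is *$k$-optimal* if the flows of any two different days have overlap at most $k$.

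**Theorem 9.** *Suppose there is a $k$-optimal policy of $R\ge2$ admissible flows, and let $\alpha,\varepsilon\in(0,1)$. In deterministic time $\exp\big((\varepsilon^{-1}\log (NR))^{O(1)}\big)$, one can find a $(k+\alpha uL)$-optimal policy of at least $R^{\alpha-2\varepsilon}/11$ flows, all $\varepsilon$-admissible.*

*Proof.* Define
$$\kappa(x,x')=R^{(\langle x,x'\rangle-k)/(uL)}.$$
This kernel is a positive multiple of the exponential of a positive semidefinite form. Hence $\kappa(x,x')=\varphi(x)\cdot\varphi(x')$ for some map $\varphi$ into a Hilbert space.

Let $x_1,\dots,x_R$ be the promised policy, and put $\nu=\frac1R\sum_j\varphi(x_j)$. The kernel values between different days are at most $1$. The diagonal values are at most $R$, since $\langle x_j,x_j\rangle\le uL$. Thus $\|\nu\|^2\le2$.

We choose flows $y_1,\dots,y_R$ in order. Write $S_t=\sum_{s\le t}\varphi(y_s)$. To choose $y_{t+1}$, apply Theorem 1 with the budget rows and the rows $\langle\cdot,y_s\rangle/u$ for $s\le t$. Among the $\varepsilon$-admissible flows in the list, take one that minimises $\sum_{s\le t}\kappa(y,y_s)$.

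Some $x_j$ has $\varphi(x_j)\cdot S_t\le\nu\cdot S_t\le\sqrt2\,\|S_t\|$. Replacing $x_j$ by its representative in the list multiplies each kernel value by at most $R^\varepsilon$. Since $\kappa>0$, the norms $\|S_t\|$ increase with $t$. Therefore
$$\varphi(y_{t+1})\cdot S_t\le\sqrt2\,R^\varepsilon\|S_R\|.$$
Also $\kappa(y_t,y_t)\le R^{1+\varepsilon}$. Summing gives
$$\|S_R\|^2\le R^{2+\varepsilon}+2\sqrt2\,R^{1+\varepsilon}\|S_R\|,$$
so $\|S_R\|^2\le10R^{2+2\varepsilon}$.

Join two days if their overlap exceeds $k+\alpha uL$. Each such ordered pair contributes more than $R^\alpha$ to $\|S_R\|^2$. The resulting graph has average degree at most $10R^{1+2\varepsilon-\alpha}$. The greedy algorithm for Turán's theorem finds an independent set of size at least
$$\frac{R}{1+10R^{1+2\varepsilon-\alpha}}\ge\frac{R^{\alpha-2\varepsilon}}{11}.\qquad∎$$

### 4.3 Limits on Improvement

The following two statements are proved in Appendix B.

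**Proposition 10.** *Assume the Exponential Time Hypothesis. There is $\varepsilon_0>0$ such that, for every $\delta>0$, no algorithm running in time $N^{(\log N)^{1-\delta}}$ finds an $\varepsilon_0$-admissible flow whenever an admissible flow exists. This holds even for planar networks with unit capacities and lengths.*

**Proposition 11.** *Given that a $k$-optimal policy with $R$ days exists, it is NP-hard to find one with $R$ days and all overlaps below $k+L/3$. This holds for unit capacities, with no budgets other than length.*

## 5 Conclusion

Integer max flows can be approximated on any number of linear budgets at once, with conservation, capacities and flow value all kept exact. Short reroutes are enough for this, provided the starting flow is chosen from a suitable quasi-polynomial family.

The results are theoretical. The exponent in the running time is large and unoptimised, and the daily guarantee is additive. It remains open to find the best exponent in Theorem 1 and the best trade-off in Theorem 9. It would also be useful to sample from the length-weighted distribution conditioned on the budgets.

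## Appendix

### A. Proof of Lemma 5

Write $p=\sum_C\alpha_C\mathbf 1_C$ with each $C$ simple. Independently round each number $(1-\varepsilon)K\alpha_C$ up or down to an integer $n_C$, preserving its mean. Put $n_C$ copies of $C$ in $\mathcal C$.

The expected number of cycles through an arc is at most $(1-\varepsilon)K$. By the Chernoff bound, this number reaches $K$ with probability at most $e^{-\varepsilon^2K/4}$.

Let $a$ be a row or the all-ones vector. The deviation of $a\cdot q_0$ from its mean $(1-\varepsilon)\,a\cdot p$ is a sum of independent terms, each at most $\ell/K$ in absolute value. Its variance is at most
$$\sum_CK\alpha_C\,(|C|/K)^2\le3\ell L/K.$$
By Bernstein's inequality, the deviation exceeds $\varepsilon L$ with probability at most
$$\exp\big(-\varepsilon^2KL/(7\ell)\big)\le e^{-\varepsilon^2K/4}.$$

These bounds sum to at most $(m+r+1)e^{-\varepsilon^2K/4}<1/2$. If none of the events occurs, all three conclusions hold, since $|a\cdot p|\le3L$. Both tail bounds come from exponential moments, so the method of pessimistic estimators (Raghavan 1988) finds such an outcome deterministically. ∎

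### B. Proofs of the Lower Bounds

*Proof of Proposition 10.* We use two known results.

- Under the Exponential Time Hypothesis, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi and Zane 2001).
- Such a formula can be transformed in polynomial time into one with $n'=n\,\mathrm{polylog}\,n$ clauses, preserving satisfiability. If the original is unsatisfiable, every assignment violates at least $\beta n'$ new clauses, where $\beta>0$ is an absolute constant (Dinur 2007).

Divide the new clauses into $q=\lceil\sqrt{n'}\rceil$ groups of at most $q$ clauses. For each group, create a layer of parallel edges, one for each assignment to its variables that satisfies the group. If a layer is empty, the formula is unsatisfiable.

Otherwise, put the layers in series after one additional edge. The integer max flows are the source–sink paths. All have length $L=q+1$.

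Create a row for each collection of disjoint ordered pairs of layers, together with a shared variable for each pair. The row sums, over the pairs, the value of that variable in the first layer minus its value in the second. Give every such row budget $0$. The instance has size $N=2^{O(q\log q)}$.

A satisfying assignment gives an admissible path. Now suppose the formula is unsatisfiable, and take any path. Choose a maximal collection of disjoint pairs of layers whose assignments disagree, and let $j$ be its size. Some row has value $j$ on this path.

The remaining layers agree with each other. They give an assignment that violates at most $2jq$ clauses. Hence $j\ge\beta n'/(2q)\ge\beta L/16$.

So for $\varepsilon_0=\beta/17$, an algorithm as in the statement decides satisfiability. Its running time is $2^{(\log N)^{2-\delta}}=2^{o(n)}$, a contradiction. ∎

*Proof of Proposition 11.* It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn 1984). Let the parts be $A,B,C$. We may assume that the three pairs of parts span equally many edges.

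Create a road of length $1$ for each vertex, and a private road of length $1$ for each nonadjacent pair $(a,c)\in A\times C$. Add the following links of length $0$:

- from the source, through one common edge, to every road in $A$;
- from $a$ to $b$ for each edge $ab$, and from $b$ to $c$ for each edge $bc$;
- from $a$ to the private road of $(a,c)$, and from that road to $c$;
- from every road in $C$ to the sink.

All capacities are $1$. The integer max flows are paths of length $L=3$. Put $k=1$ and $R=|A||C|$.

In a $1$-optimal policy with $R$ days, every pair $(a,c)$ occurs exactly once. The days on which $ac$ is an edge give edge-disjoint triangles that cover all edges between $A$ and $C$. By the equal edge counts, these triangles cover the whole graph.

Conversely, a triangle partition together with all the private routes gives such a policy. Overlaps are integers, so any policy with all overlaps below $k+L/3=2$ is $1$-optimal. ∎
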